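# Uniformly Stable Concave Penalties for Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A penalty is called uniformly stable if, with probability tending to one over the design, the penalized likelihood has exactly one stationary point for every response vector at once. This property is studied for logistic regression with Gaussian covariates and no constraint on the parameter. It does not require convexity, and a deterministic index of the penalty gives a sharp criterion for it. With independent covariates and $p\ge n$, a uniformly stable concave penalty with slope $\lambda$ at the origin has slope at least $(C_*-o(1))\lambda^{3/2}/\zeta$ at any bounded signal level $\zeta\gg\sqrt\lambda$, where $C_*=\pi^{5/4}3^{-1/8}(1+\sqrt3)^{-3/2}$. An explicit penalty shows that the constant is optimal. Consequently, uniform stability and the oracle property are compatible exactly when the smallest signal is of larger order than $\sqrt n\lambda^{3/2}$. Applications to likelihood adaptively modified penalties are given.

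## 1 Introduction

Fan and Li (2001) asked that a penalized estimator be sparse, nearly unbiased and continuous in the data. The LASSO (Tibshirani, 1996) gives up the second property. Concave penalties such as SCAD (Fan and Li, 2001), SICA (Lv and Fan, 2009) and MCP (Zhang, 2010) recover it, but may create several local minimizers.

For least squares with a design of full rank, Zhang (2010) showed that continuity of the estimator is equivalent to strict convexity of the objective. Logistic regression is harder, because the curvature of the loss vanishes at infinity. Breheny and Huang (2011) therefore used diagnostics for local convexity. When $p>n$, no nonlinear separable concave penalty leaves the objective convex, as one sees along a null vector of the design; compare Shen and Gu (2018).

Uniqueness results in high dimensions concern data from a sparse model. Zhang and Zhang (2012) identified sparse local solutions of penalized least squares with the global one. Fan, Xue and Zou (2014) showed that a suitably initialized algorithm finds the oracle estimator. Closest to the present work, Loh and Wainwright (2017) proved uniqueness of the stationary point in generalized linear models. They assumed a sparse true parameter, an $L_1$ side constraint, and restricted strong convexity that dominates the concavity of the penalty.

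Feng, Li and Ying (2013) proposed letting the likelihood determine the shape of the penalty, which led to their likelihood adaptively modified penalties (LAMP). In their Remark 6 they argued, for one-dimensional logistic regression, that the slope of the penalty should fall as far as the curvature of the likelihood permits. They measured stability by the diameter of the set of all local minimizers under vanishing perturbations of the data. *Weak asymptotic stability* means that this diameter tends to zero in probability. *Strong asymptotic stability* means that it equals zero with probability tending to one. They studied both for a fixed parameter of fixed dimension.

This paper asks how far the logistic likelihood lets the slope fall, if the estimator is to be stable whatever the responses turn out to be. Convexity does not settle the question. Since the responses are bounded, only part of the parameter space can contain a stationary point, and the penalty itself determines which part. We use this to obtain uniqueness for all responses simultaneously, with no model, sparsity assumption or side constraint. We then find the least possible slope, including its constant.

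Section 2 defines uniform stability and the penalty that turns out to be optimal. Section 3 states the main results. Section 4 treats computation, Section 5 gives examples from the LAMP family, and Section 6 is a short discussion. Auxiliary results and all proofs are in the Appendix.

## 2 Uniformly stable penalties

Let $\mathcal X$ be the $n\times p$ matrix with rows $X_i^T$, and let $g(\xi)=\log(1+e^\xi)$. For $y\in[0,1]^n$ and $\beta\in\mathbb R^p$, put
$$
M_y(\beta)=\frac1n\sum_{i=1}^n\{g(X_i^T\beta)-y_iX_i^T\beta\}+\sum_{j=1}^pP(|\beta_j|).
$$
The dimension $p$ and the nonrandom penalty $P$ may depend on $n$. Our basic conditions are the following.

**(C1)** The $X_i$ are independent $N(0,I_p)$ vectors, $\lambda\to0$, and $n\lambda^2/\log(np)\to\infty$.

**(C2)** $P(t)=\int_0^tq$, where $q$ is continuous, nonnegative and nonincreasing, and $q(0)=\lambda$.

Write $z=n^{-1}\mathcal X^T\{y-g'(\mathcal X\beta)\}$. The point $\beta$ is *stationary* if $z_j=\operatorname{sgn}(\beta_j)q(|\beta_j|)$ when $\beta_j\ne0$, and $|z_j|\le\lambda$ otherwise. Every local minimizer is stationary. The slope $q(\zeta)$ governs the bias of a coefficient of size $\zeta$.

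**Definition 1.** A sequence of penalties is *uniformly stable* if
$$
\Pr\{M_y\text{ has exactly one stationary point in }\mathbb R^p\text{ for every }y\in[0,1]^n\}\to1 .
$$

In particular, the definition covers all $2^n$ binary responses, even when they are chosen after seeing the design.

Throughout, $\phi=(2\pi)^{-1/2}$, $v=\pi^2/3$ and $h=\{\log(1/\lambda)\}^{-2}$. For $x>0$ define
$$
F_\theta(x)=\theta+\frac{(1-\theta^2)x^2}{\theta+2x},\qquad F(x)=\max_{0\le\theta\le1}F_\theta(x),
$$
and let $F(0)=1$. A closed form is given in Lemma 5.

**Definition 2.** Given $0<\epsilon<\lambda$, put
$$
R_*=\sqrt{\phi v/(2\epsilon)},\qquad t_0=R_*\lambda/\phi. \tag{1}
$$
Let $W$ solve $W'(t)=-(1-h)/F(t/W(t))$ with $W(0)=t_0$. The *extremal penalty with floor $\epsilon$* has slope
$$
q(t)=\max\{\phi W(t)/R_*,\ \epsilon\}.
$$

**Remark 1.** This slope first falls linearly, as for MCP, then decays like $t^{-2}$, and finally stays constant. The informal reason is as follows. The floor confines all stationary points to a ball of radius about $R_*$. There the curvature of the loss orthogonal to $\beta$ may be as small as $\phi/R_*$, which limits the initial fall. The radial curvature forbids decay faster than $t^{-2}$. To reach the floor by the point $\zeta$ one therefore needs $\lambda t_0^2/\zeta^2\lesssim\epsilon$, that is, $\epsilon\gtrsim\lambda^{3/2}/\zeta$.

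## 3 Theoretical properties

### 3.1 A criterion for uniform stability

Let $\psi(r)=\mathrm Eg(rZ)$ with $Z\sim N(0,1)$, and set
$$
a(r)=\psi'(r)/r=\mathrm Eg''(rZ),\qquad b(r)=\psi''(r),\qquad V(r)=\phi^2/a(r)^2-r^2 .
$$
For $t\in[0,\infty)^k$, put $r=\|t\|$ and $w_j=q(t_j)/a(r)$. The Hessian of $\psi(\|t\|)$ is $H(t)=aI+(b-a)tt^T/r^2$, with $H(0)=I/4$. Define
$$
A(t)=\frac{\sum_j(w_j^2+2w_jt_j)}{V(r)},\qquad
K(t)=\lambda_{\max}\big(H^{-1/2}\operatorname{diag}\{|q'|(t_j)\}H^{-1/2}\big).
$$
At a corner of $q$, the symbol $|q'|$ denotes the larger absolute one-sided derivative. The *stability index* is
$$
\Lambda=\max_{k\le p}\ \sup_{t\in[0,\infty)^k}\min\{K(t),\,1/A(t)\}.
$$

The inequality $K(t)>1$ says that the population objective has negative curvature at $t$. The inequality $A(t)\le1$ says that the vector with entries $at_j+q(t_j)$ has norm at most $\phi$. This is the largest possible norm of $\mathrm E(YX)$ when $0\le Y\le1$. Thus $\Lambda$ measures negative curvature only at points that some response could make stationary.

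We need one further condition.

**(C3)** $q$ is Lipschitz and piecewise $C^1$ with finitely many corners, and $q(t)\ge c_0\lambda^2/(\lambda+t)$ for a constant $c_0>0$.

**Theorem 1.** *Assume (C1)–(C3).*

*(a) If $\limsup\Lambda<1$, the penalty is uniformly stable. With probability tending to one, the stationary point is continuous in the design and the response at $(\mathcal X,y)$ for every $y$. Hence strong asymptotic stability holds under any distribution of the responses.*

*(b) If $\liminf\Lambda>1$, then with probability tending to one there is $y\in(0,1)^n$ for which $M_y$ has at least two stationary points.*

### 3.2 Least bias and the oracle property

We now optimize over all concave penalties.

**(C4)** $p\ge n$, and $\zeta$ is a bounded sequence with $\zeta/\sqrt\lambda\to\infty$.

Put
$$
\epsilon_*=C_*\frac{\lambda^{3/2}}{\zeta},\qquad C_*=\frac{\pi^{5/4}}{3^{1/8}(1+\sqrt3)^{3/2}}\approx0.807 .
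$$

**Theorem 2.** *Assume (C1) and (C4), and fix $\delta>0$ and $0<\kappa<1$.*

*(a) The extremal penalty with floor $(1+\delta)\epsilon_*$ satisfies all conclusions of Theorem 1(a). For large $n$ it has $q(\zeta)=(1+\delta)\epsilon_*$.*

*(b) Let $P$ be any penalty satisfying (C2) with $q(\zeta)\le\kappa\epsilon_*$. There are parameters $\beta^*$ with $O(\lambda^{-1}\log^4(1/\lambda))$ nonzero entries for which the following holds. If binary responses $Y$ are drawn from the logistic model with parameter $\beta^*$, then with probability tending to one $M_Y$ has two local minimizers at distance at least $\lambda^{-1/3}$.*

**Remark 2.** Just above the threshold there is a penalty with a single stationary point for every response. Just below it, every concave penalty loses even weak asymptotic stability in some correctly specified sparse model. Part (b) does not assume (C3).

Now let the responses follow a logistic model whose parameter $\beta^*$ has bounded norm and a fixed positive number of nonzero entries. Let $\tilde\beta$ be the maximum likelihood estimator on the true support. An estimator $\hat\beta$ has the *oracle property* if it has the true support with probability tending to one and $\sqrt n\|\hat\beta-\tilde\beta\|\to0$ in probability.

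**Corollary 1.** *Assume (C1) and $p\ge n$, and let $\zeta$ be the smallest nonzero $|\beta_j^*|$. A uniformly stable penalty satisfying (C2) whose stationary point has the oracle property exists if and only if $\sqrt n\lambda^{3/2}/\zeta\to0$.*

Optimizing over the values of $\lambda$ allowed by (C1), the two properties are compatible exactly when $\zeta\gg n^{-1/4}(\log p)^{3/4}$.

The rate in Theorem 2(a) is also attained for correlated covariates, by a penalty in closed form.

**Theorem 3.** *Assume (C1) and (C4), but let $X_i\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/\Gamma,\Gamma]$ for a constant $\Gamma$. For a sufficiently large constant $C_\Gamma$, the penalty with slope*
$$
q(t)=\max\{\lambda(1+t/t_1)^{-2+h},\ \lambda^{3/2}/\zeta\},\qquad t_1=C_\Gamma\lambda^{1/4}\zeta^{1/2},
$$
*is uniformly stable and has $q(\zeta)=O(\lambda^{3/2}/\zeta)$.*

This is essentially SICA with a small $L_1$ floor. Combinations of $L_1$ and concave penalties were studied for other purposes by Fan and Lv (2014).

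## 4 Algorithm

Under (C3), write $M_y=\Phi_y+\lambda\|\cdot\|_1$. The gradient of $\Phi_y$ is Lipschitz with constant $L_0=\|\mathcal X\|_{\rm op}^2/(4n)+\sup|q'|$. Let $\mathcal T(\beta)$ be the coordinatewise soft thresholding of $\beta-\nabla\Phi_y(\beta)/L_0$ at level $\lambda/L_0$. This is the usual proximal gradient step.

**Proposition 1.** *In the setting of Theorem 1(a), 2(a) or 3, with probability tending to one, the iterates of $\mathcal T$ converge to the global minimizer of $M_y$ for every $y\in[0,1]^n$ and every starting point.*

## 5 Examples

We assume (C1) and $p\ge n$. As in Feng, Li and Ying (2013), $\lambda_0$ is the concavity parameter of a LAMP.

*SCAD and MCP.* If the slope reaches zero at a bounded point, Theorem 2(b) applies. These penalties are then not uniformly stable, even when their second tuning parameter grows like $1/\lambda$.

*Sigmoid and Poisson penalties.* Both satisfy $q(t)\le2\lambda e^{-\lambda_0t/\lambda}$. If $\lambda_0/\lambda\ge\log n$, which includes the tuning in Condition (C7') of Feng, Li and Ying (2013), then $q(1)=o(\lambda^{3/2})$. Neither penalty is uniformly stable. This does not conflict with results for a fixed parameter of fixed dimension.

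*Inverse Gaussian penalty.* With location parameter $-1$, this LAMP has $q(t)=\lambda(1+\lambda_0t/\lambda)^{-1/2}$. It was derived for another likelihood, but it can be uniformly stable for the logistic one.

**Corollary 2.** *Let $\lambda_0=\gamma\lambda^{3/4}$ with $\gamma>0$ fixed, and let $\gamma_*=(32\phi/v^2)^{1/4}\approx1.042$. The inverse Gaussian penalty is uniformly stable if $\gamma<\gamma_*$, and is not if $\gamma>\gamma_*$. If $\gamma<\gamma_*$ and $\lambda=o(n^{-4/9})$, it also has the oracle property for signals bounded away from zero.*

## 6 Discussion

For the logistic likelihood, stability under all responses leaves room for a substantial reduction of bias. At a fixed signal level the slope can fall from the LASSO value $\lambda$ to order $\lambda^{3/2}$, and no further. Penalties that are flat, or exponentially close to flat, go too far.

The results concern Gaussian covariates without an intercept, and the lower bound is proved for independent covariates and separable concave penalties. The parameters in Theorem 2(b) have diverging norm, so the classes are nearly separable. An analyst who can exclude such data in advance may use a smaller slope. The sharp constants for other designs remain open.

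## Appendix A. General results

Constants $c,C>0$ may depend on $c_0,\delta,\kappa,\Gamma$, and all assertions are for large $n$. We write $L=\log(np)$, $r=\|\beta\|$, $R=1+r$, and $\mathrm E_n$ for the sample mean. The space $\mathbb R^T$ consists of the vectors supported in $T$. Let $G_n(\beta)=\mathrm E_ng(X^T\beta)$, whose mean is $\psi(\|\beta\|)$ with gradient $a\beta$ and Hessian $H(\beta)$.

The function $g''$ is the logistic density, which has variance $v$, and
$$
a=\frac\phi r\int g''(x)e^{-x^2/2r^2}dx,\qquad b=\frac\phi{r^3}\int x^2g''(x)e^{-x^2/2r^2}dx .
$$
Also $\psi(r)-\phi r=\mathrm E\log(1+e^{-r|Z|})$ is positive and tends to zero. Put $U=r^2b/(a-b)$. Expanding the exponential gives, as $r\to\infty$,
$$
ra=\phi-\frac{\phi v}{2r^2}+O(r^{-4}),\qquad \psi=\phi r+\frac{\phi v}{2r}+O(r^{-3}),\qquad U,V=v+O(r^{-2}). \tag{2}
$$
For all $r\ge0$ we have $a\asymp R^{-1}$, $b\asymp R^{-3}$, $V\asymp1$ and $\psi-r\psi'\le C/R$.

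For large $r$, $H^{-1}=a^{-1}(I+tt^T/U)$. Given $K_0>0$, put $d_j=|q'|(t_j)/(K_0a)$ and $D=\operatorname{diag}(d_j)$. Then $K\le K_0$ is equivalent to $D^{1/2}tt^TD^{1/2}/U\preceq I-D$. Hence
$$
\max_jd_j<1\quad\text{and}\quad\sum_j\frac{d_jt_j^2}{1-d_j}\le U\qquad\Longrightarrow\qquad K\le K_0. \tag{3}
$$

Define
$$
f_1(\xi,\omega)=(\xi+\omega)_+-g'(\xi)(\xi+\omega),\qquad f_2(\xi,\omega)=(|\omega|-|\xi|)_++(1+|\omega|)e^{-|\xi|/2}.
$$
Considering whether $\xi$ and $\xi+\omega$ have the same sign shows that $0\le f_1\le f_2$. Let $\mathcal F$ consist of $f_1$, $f_2$, $g''(\xi)\xi^2$, $g''(\xi)\xi\omega$ and $g''(\xi)\omega^2$.

The first lemma expresses that the effective sample size at $\beta$ is $n/R$. This scaling is known from Kuchelmeister and van de Geer (2024) and Chardon, Lerasle and Mourtada (2024). We prove the version needed here.

**Lemma 1.** *Assume (C1) and fix $C_1\ge1$. There is an open set $\Omega$ of designs, with probability tending to one, on which the following holds. For all $T$ of size $k\ge1$, all $f\in\mathcal F$, and all $\beta,w\in\mathbb R^T$ with $\|\beta\|\le n$ and $\|w\|\le C_1$,*
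$$
\mathrm E|f(X^T\beta,X^Tw)|\le\frac CR,\qquad|(\mathrm E_n-\mathrm E)f(X^T\beta,X^Tw)|<\frac{C(\eta+\eta^2)}R,\qquad\eta=\sqrt{\frac{kRL}n}.
$$
*If $\eta\le1$, then on $\mathbb R^T$,*
$$
(1-C\eta)H(\beta)\preceq\nabla^2G_n(\beta)\preceq(1+C\eta)H(\beta). \tag{4}
$$

We take $C_1^2\ge\sup V$.

**Lemma 2.** *Assume (C1)–(C3) and $\mathcal X\in\Omega$. Let $\beta$ be stationary for some $y\in[0,1]^n$. Put $T=\{j:|z_j|=q(|\beta_j|)\}$, $k=|T|$ and $t=(|\beta_j|)_{j\in T}$. If $k\ge1$, then*
$$
kR\le C/\lambda^2,\qquad\eta\le C\sqrt{L/(n\lambda^2)}=o(1),\qquad A(t)\le1+C\eta .
$$
*If $k=0$ or $K(t)<1-C\eta$, then $\beta$ is an isolated stationary point and a strict local minimizer.*

The next lemma is a nonsmooth form of a classical principle; see Mäkeläinen, Schmidt and Styan (1981).

**Lemma 3.** *Assume (C2) and (C3). If every stationary point of $M_y$ is isolated and a strict local minimizer, then there is exactly one, and all orbits of $\mathcal T$ converge to it.*

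**Lemma 4.** *Assume (C1) and (C2). Let $S$ be nonrandom. Suppose that $(\mathcal X_S,y,\beta)$, with $\beta\in\mathbb R^S$, is independent of the columns of $\mathcal X$ outside $S$. If $\beta$ is stationary, or a local minimizer, for the restriction of $M_y$ to $\mathbb R^S$, then with probability tending to one it has the same property in $\mathbb R^p$.*

For the function $F$, define
$$
\chi(x)=\frac x{x+F(x)},\qquad J(x)=\exp\int_0^x\frac{\chi(u)}u\,du,\qquad\mathcal I(t,W)=WJ(t/W).
$$
Direct differentiation gives, with $F=F(t/W)$,
$$
d\log\mathcal I=\frac{dt+F\,dW}{t+WF}. \tag{5}
$$

**Lemma 5.** *Let $x_0=(1+\sqrt3)/2$. For $x\le x_0$, $F(x)=1$ and $J(x)=1+x$. For $x>x_0$,*
$$
F(x)=4x^3-2x-2x\sqrt{(x^2-1)(4x^2-1)} .
$$
*Moreover $F(x)\ge\max(1,x/2)$, the maximizer $\theta_*(x)$ is nonincreasing and equals $1$ for $x\le x_0$, and $\log J$ is convex in $\log x$. Finally,*
$$
\lim_{x\to\infty}\frac{x^2}{J(x)^3}=C_0:=\frac{\sqrt2\,3^{3/4}}{(1+\sqrt3)^3}.
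$$

Thus $\mathcal I(t,W)^3\sim Wt^2/C_0$ as $t/W\to\infty$. Note that $C_*^2=C_0v/(2\phi)$. Under (C4), if $\epsilon\asymp\epsilon_*$, the quantities in (1) satisfy
$$
c\lambda^{-1/2}\le R_*\le C\lambda^{-3/4},\qquad t_0=o(\zeta),\qquad\frac{C_0t_0^3}{\zeta^2}=\Big(\frac{\epsilon_*}\epsilon\Big)^2\frac{R_*\epsilon}\phi. \tag{6}
$$

The last lemma is the deterministic part of Theorem 2(b). In that setting take $\epsilon=\epsilon_*$ in (1), and put
$$
\nu=\lambda^{1/5},\quad\tilde\phi=(1-2\nu)\phi,\quad\Pi=R_*P/\tilde\phi,\quad\tau_0=\Pi'(0)=\frac{t_0}{1-2\nu},
$$
$$
Q_{\theta,m}(\tau)=\frac{\tau^2}{2\theta}-m\tau+\Pi(|\tau|).
$$

**Lemma 6.** *Under the assumptions of Theorem 2(b), there are $\theta\in[h,\kappa^{-1/4}]$, $m>0$ and $t,t'\ge0$ with the following properties. Here $\theta'=(1+h)\theta$, $B=m^2-(t/\theta)^2$ and $B'=m^2-(t'/\theta')^2$.*

*(i) $t'$ minimizes $Q_{\theta',m}$. Either $t$ minimizes $Q_{\theta,m}$, or $t=0$ and $m\le(1-c)\tau_0$.*

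*(ii) $(1-\kappa\theta^2)(B-B')\ge2hB$.*

*(iii) $cR_*\lambda^{3/2}\le B\le C\lambda^{1/4}/\theta^2$ and $m\le C\zeta/h$.*

## Appendix B. Proofs

### Proof of Lemma 1

Put $\xi=X^T\beta$ and $\omega=X^Tw$. Every $f\in\mathcal F$ satisfies
$$
|f|\le C(1+\omega^2)\big(e^{-|\xi|/2}+1\{|\xi|\le|\omega|\}\big).
$$
We claim that $\mathrm E|f|^m\le C^mm!/R$ for all integers $m\ge1$. For $r\le2C_1$ this follows from Gaussian moment bounds. Otherwise write $\omega=\alpha\xi+\omega'$, where $|\alpha|\le1/2$ and $\omega'$ is independent of $\xi$ with variance at most $C_1^2$. Then
$$
|f|\le C(1+\omega'^2)\big(e^{-|\xi|/4}+1\{|\xi|\le2|\omega'|\}\big).
$$
The density of $\xi$ is at most $1/r$, so integrating first over $\xi$ proves the claim.

By Bernstein's inequality, $|(\mathrm E_n-\mathrm E)f|\le C\{\sqrt{x/(nR)}+x/n\}$ with probability at least $1-2e^{-x}$. For each $T$, take a net of mesh $(np)^{-6}$ in $(\beta,w)$. For a given $k$ these nets have at most $e^{CkL}$ points in total. A union bound with $x$ a large multiple of $kL$ therefore covers all nets and all $k$.

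The Lipschitz constant of $f$ in $(\beta,w)$ is at most $C(1+\|X\|)^3$, and $\max_i\|X_i\|\le np$ with probability tending to one. Passing from the nets to all points thus costs at most $C/n$. Let $\Omega$ be the set on which the stated strict inequalities hold. It is open because the parameters range over finitely many compact sets.

For (4) with $r\ge1$, normalize a direction as $u=\alpha\beta+w$, with $w\perp\beta$ and $\alpha^2+\|w\|^2=1$. Then $u^THu=\alpha^2r^2b+a\|w\|^2\ge c/R$. The last three functions of $\mathcal F$ bound the sampling error by $C\eta/R$. For $r<1$, take $u=w$ to be a unit vector and use $H\succeq cI$. ∎

### Proof of Lemma 2

Since $0\le y_i\le1$, for every $w$,
$$
z^T(\beta+w)\le\mathrm E_nf_1(X^T\beta,X^Tw). \tag{7}
$$
The right side does not involve $y$.

*Step 1: size of $T$.* Taking $w=0$ gives $\sum_jt_jq(t_j)\le1$. By (C3), at most $2/(c_0\lambda^2)$ coordinates have $t_j\ge\lambda$. The other coordinates in $T$ have $|z_j|\ge c_0\lambda/2$. Suppose there are $m=\lceil9/(c_0\lambda)^2\rceil$ of them, and let $u$ equal $\operatorname{sgn}(z_j)/\sqrt m$ on these and zero elsewhere. Lemma 1 then gives the contradiction
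$$
3/2\le z^Tu\le\mathrm E_n|X^Tu|=2\mathrm E_nf_1(0,X^Tu)\le1+o(1).
$$
Hence $k\le C/\lambda^2$.

Next take $w=\operatorname{sgn}(z_T)/\sqrt k$ in (7). Let $\beta'$ be the projection of $\beta$ onto the ball of radius $n$, and let $R'=1+\|\beta'\|$. Since $k^{-1/2}\ge c\lambda$ and $f_2$ decreases in $|\xi|$,
$$
ck\lambda^2\le\sum_{j\in T}q(t_j)(t_j+k^{-1/2})\le\mathrm E_nf_2(X^T\beta',X^Tw)\le C/R'+CkL/n .
$$
The last term is $o(k\lambda^2)$, so $kR'\le C/\lambda^2=o(n)$. Thus $R'=R$, and the first two bounds follow.

*Step 2: the bound on $A$.* Suppose $A>1$, and put $w=z_T/a$. Then $w^T\beta\ge0$ and $\|w\|^2+2w^T\beta=AV$. Choose $\theta\in(0,1)$ with $\theta^2\|w\|^2+2\theta w^T\beta=V$. The vector $u=\beta+\theta w$ has norm $\phi/a$, and $\|\theta w\|\le C_1$. Therefore
$$
\mathrm Ef_1(X^T\beta,\theta X^Tw)=\phi\|u\|-a\beta^Tu=a(u-\beta)^Tu=\theta z^Tu\ge aV/2\ge c/R .
$$
By (7) and Lemma 1, $z^Tu\le(1+C\eta)\theta z^Tu$. Hence $A\le\theta^{-2}\le1+C\eta$.

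*Step 3: local behavior.* If $K<1-C\eta$, then (4) shows that $\nabla^2G_n(\beta)-\operatorname{diag}\{|q'|(t_j)\}$ is positive definite on $\mathbb R^T$. For each $\varepsilon>0$, the function $P(|x|)+\{|q'|(t_j)+\varepsilon\}x^2/2$ is convex near $\beta_j$. So the restriction of $M_y$ to $\mathbb R^T$ is strongly convex near $\beta$.

Outside $T$ we have $|z_j|<\lambda$. By continuity, all nearby stationary points lie in $\mathbb R^T$. For the same reason, projecting a nearby point outside $\mathbb R^T$ onto $\mathbb R^T$ strictly decreases $M_y$. This proves the last assertion, including the case $k=0$. ∎

### Proof of Lemma 3

The loss is nonnegative and $P(t)\to\infty$, so $M_y$ is coercive. The map $\mathcal T$ is continuous, and its fixed points are the stationary points. It satisfies the standard descent inequality (Beck, 2017, Chapter 10)
$$
M_y(\mathcal T\beta)\le M_y(\beta)-\tfrac12L_0\|\mathcal T\beta-\beta\|^2 .
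$$
Each orbit is therefore bounded and has steps tending to zero. Its limit set is connected and consists of stationary points, so the orbit converges.

Let $\beta$ be stationary. Choose a ball around it whose closure contains no other stationary point and has $\beta$ as its only minimizer. For small $\varepsilon>0$, the part of this ball where $M_y<M_y(\beta)+\varepsilon$ lies so close to $\beta$ that $\mathcal T$ maps it into the ball. By descent, $\mathcal T$ maps it into itself. Thus $\beta$ attracts a neighborhood, and its basin of attraction is open. The basins partition the connected space $\mathbb R^p$, so there is only one. ∎

### Proof of Lemma 4

Given $(\mathcal X_S,y,\beta)$, each $z_j$ with $j\notin S$ is centered normal with variance at most $1/n$. So $\max_{j\notin S}|z_j|<\lambda$ with probability at least $1-2pe^{-n\lambda^2/2}\to1$. This gives stationarity. Local minimality follows by the projection argument in Step 3 above. ∎

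### Proof of Lemma 5

Taking $\theta=1$ and $\theta=0$ gives $F\ge\max(1,x/2)$. For $\theta<1$, the inequality $F_\theta(x)\le1$ is equivalent to $(1+\theta)x^2\le\theta+2x$. This is linear in $\theta$ and holds at both endpoints when $x\le x_0$.

For $x>x_0$, put $u=\theta+2x$. Then
$$
F_\theta(x)=4x^3-2x-(x^2-1)u-x^2(4x^2-1)/u .
$$
This is concave in $u$, with maximum at $u=x\sqrt{(4x^2-1)/(x^2-1)}$. We obtain the stated formula for $F$, together with
$$
\theta_*(x)=\frac3{\sqrt{(1-x^{-2})(4x^2-1)}+2(x-x^{-1})},
$$
which decreases from $1$ to $0$ on $[x_0,\infty)$.

On this range let $\sigma=\sqrt{(4x^2-4)/(4x^2-1)}$, which increases from $\sqrt3-1$ to $1$. Then
$$
\chi=\frac{1+\sigma}3,\qquad d\log x=\frac{3\sigma\,d\sigma}{(1-\sigma^2)(4-\sigma^2)} .
$$
So $\chi$ is increasing on $(0,\infty)$, which proves the convexity. Finally,
$$
\lim_{x\to\infty}\frac{x^2}{J(x)^3}=\frac{x_0^2}{(1+x_0)^3}\exp\int_{\sqrt3-1}^1\frac{3\sigma\,d\sigma}{(1+\sigma)(4-\sigma^2)} .
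$$
An antiderivative is $\log\{(2+\sigma)^{3/2}(1+\sigma)^{-1}(2-\sigma)^{-1/2}\}$, and substitution gives $C_0$. ∎

### Proof of Lemma 6

Minimizers of $Q_{\theta,m}$ lie in $[0,\theta m]$, and a positive minimizer $t$ satisfies $t/\theta+\Pi'(t)=m$. We use two further facts.

- For fixed $m$, minimizers are nondecreasing in $\theta$. This follows by adding the two optimality inequalities.
- If $t$ minimizes $Q_{\theta,\,t/\theta+W}$, the same holds with $\theta$ replaced by any smaller positive value. The change adds a positive multiple of $(\tau-t)^2$ and a constant.

*Step 1: the starting point.* Let $\theta_1=\kappa^{-1/4}$, $c_1=(1-1/\theta_1)/16$ and $m_\pm=(1\pm c_1)\tau_0$. Let $\tau$ minimize $Q_{1,m_+}$. Since $m_+>\Pi'(0)$, we have $\tau>0$. Hence $\tau+\Pi'(\tau)=m_+$ and $\tau\ge c_1\tau_0$.

Suppose first that $\tau>\Pi'(\tau)$. Then $\tau>\tau_0/2$, and
$$
Q_{\theta_1,m_-}(\tau)=Q_{1,m_+}(\tau)-8c_1\tau^2+2c_1\tau_0\tau\le-c_1\tau_0^2 .
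$$
As $Q_{\theta_1,m_-}(u)\ge-\tau_0|u|$, any minimizer $t'$ of this function is at least $c_1\tau_0$. Take $\theta'=\theta_1$, $m=m_-$ and $t=0$. Then $B-B'\ge cB$ and $B\asymp R_*^2\lambda^2$, so (i)–(iii) hold by (6).

Otherwise, put $t=\tau$ and $W=\Pi'(t)$. Then $t/W\in[c_1,1]$, $t<\zeta$, and $\mathcal I(t,W)=t+W\ge\tau_0$.

*Step 2: one step of an iteration.* Consider a point $t<\zeta$ with $W=\Pi'(t)>0$, $x=t/W\ge c_1$ and $\mathcal I(t,W)\ge\tau_0/2$. Suppose that $t$ minimizes $Q_{\theta,m}$, where $\theta=\max\{\theta_*(x),h\}$ and $m=t/\theta+W$. The point from Step 1 has these properties.

Here $B=W(W+2t/\theta)$. Since $\mathcal I^3\le CWt^2$ for $x\ge c_1$, (6) gives $Wt\ge c\tau_0^3/\zeta\ge cR_*\lambda^{3/2}$. Together with $W\le\tau_0\le C\lambda^{1/4}$, this proves (iii).

Let $t'\ge t$ minimize $Q_{\theta',m}$, so that (i) holds. If (ii) holds, we are done. Suppose it fails, and put $\Delta=W-\Pi'(t')\ge0$. Then $t'/\theta'=t/\theta+\Delta$, so $B-B'\ge2\Delta t/\theta$. The failure of (ii) gives
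$$
\Delta\,\frac{(1-\kappa\theta^2)x^2}{\theta+2x}\le ht .
$$
Hence $\Delta\le ChW$. Also $t'-t=ht+\theta'\Delta$, so
$$
ht\le t'-t\le Cht,\qquad t'-t\ge F_\theta(x)\Delta .
$$
Since $|\partial_\theta F_\theta|\le2+x$, we have $F(x)-F_\theta(x)\le h(2+x)$. The convexity in Lemma 5 now yields
$$
\log\frac{\mathcal I(t',W-\Delta)}{\mathcal I(t,W)}\ge\chi\log\frac{t'}t+(1-\chi)\log\Big(1-\frac\Delta W\Big)\ge\frac{t'-t-F\Delta}{t+WF}-Ch^2\ge-Ch^2 .
$$
The ratio $x$ has increased, so the next value of $\theta$ is at most the present one. By the second fact above, $t'$ has the minimizing property needed to repeat the step.

*Step 3: termination.* Suppose that (ii) fails at every step. Each step multiplies $t$ by at least $1+h$, so $t$ passes $\zeta$ within $Ch^{-1}\log(1/\lambda)$ steps. The total loss in $\log\mathcal I$ is at most $Ch\log(1/\lambda)=o(1)$. In particular, $\mathcal I\ge\tau_0/2$ is maintained.

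At the final point, $t=(1+o(1))\zeta$, $W\le\kappa R_*\epsilon/\tilde\phi$ and $t/W\ge\zeta/\tau_0\to\infty$. By Lemma 5 and (6),
$$
(1-o(1))t_0^3\le\mathcal I(t,W)^3=(1+o(1))W\zeta^2/C_0\le(\kappa+o(1))t_0^3 .
$$
This is a contradiction. ∎

### Proof of Theorem 1

(a) On $\Omega$, every stationary point with $k\ge1$ has $1/A\ge1-o(1)>\Lambda$. It therefore has $K\le\Lambda<1-C\eta$. Lemmas 2 and 3 give uniqueness for every $y$. The stationary point has norm at most $C/\lambda^2$, and stationarity is a closed condition in $(\mathcal X,y,\beta)$. So the point is continuous on $\Omega\times[0,1]^n$. Since $\Omega$ is open, strong asymptotic stability follows.

(b) There are a constant $\gamma>1$ and points $t$ with $K(t)>\gamma^4$ and $A(t)<\gamma^{-4}$. After a small perturbation, all $t_j$ are positive and none is a corner of $q$. Regard $t$ as a vector $\beta\in\mathbb R^S$, where $S=\{1,\dots,k\}$, and put $z_j=q(t_j)$ for $j\in S$.

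By (C3), $q(u)\{q(u)+u\}\ge c\lambda^2$ for all $u\ge0$. Thus $A\le1$ implies $kR\le C/\lambda^2$. Moreover,
$$
\|a\beta+\gamma z\|^2\le a^2(r^2+\gamma^2AV)\le\phi^2-c/R^2 .
$$
On $\mathbb R^S$ consider the convex function
$$
\Xi(u)=G_n(u)-G_n(\beta)-\{\nabla G_n(\beta)+z\}^T(u-\beta).
$$
For any constant $C_2$, (4) gives $\nabla^2G_n\succeq H/\gamma$ throughout the ball $\|u\|\le C_2R$. On this ball, therefore,
$$
\gamma\,\Xi(u)\ge\psi(\|u\|)-(a\beta+\gamma z)^Tu-\{\psi(r)-ar^2\}+\gamma z^T\beta\ge c\|u\|/R^2-C/R .
$$
For large $C_2$ the right side is positive on the boundary, whereas $\Xi(\beta)=0$. So $\Xi$ has a unique minimizer $u$, which depends only on $\mathcal X_S$.

Set $y=g'(\mathcal Xu)$. The equation $\nabla\Xi(u)=0$ says that $\beta$ is stationary for $M_y$ on $\mathbb R^S$. By Lemma 4 it is stationary in $\mathbb R^p$. By (4) and $K>\gamma^4$ it has a direction of negative curvature. The global minimizer is then a second stationary point. ∎

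### Proof of Theorem 2(a)

Let $\epsilon=(1+\delta)\epsilon_*$.

*Step 1: the slope.* Lemma 5 gives $0<-W'\le\min(1,2W/t)$. So $W$ stays positive and $t^2W$ is nondecreasing. It follows that $q\ge\lambda/2$ on $[0,t_0/2]$, and $q(t)\ge\max\{\lambda t_0^2/(8t^2),\epsilon\}$ beyond that point. Taking a geometric mean, for every $t$,
$$
q(t)\ge c\lambda\quad\text{or}\quad tq(t)\ge c\lambda^{3/2}. \tag{8}
$$
Hence (C3) holds. By (5),
$$
0\le\frac d{dt}\log\mathcal I(t,W(t))=\frac h{t+WF}\le\frac h{\max(t,t_0)} .
$$
Thus $\mathcal I(\zeta,W(\zeta))\sim t_0$. Lemma 5 and (6) give $\phi W(\zeta)/R_*\sim\epsilon/(1+\delta)^2$. So $q$ reaches its floor at a point $\bar t<\zeta$.

*Step 2: reduction to large norm.* Consider a stationary point as in Lemma 2, with $k\ge1$. It suffices to show that $K<1-C\eta$, since the proof of Theorem 1(a) then applies.

We have $|q'|\le\phi/R_*\le C\lambda^{1/2}$ and $H\succeq cR^{-3}I$. So $K\le1/2$ if $R\le c\lambda^{-1/6}$. Assume that $R$ is larger. By (8), each coordinate contributes at least $c\min(R^2\lambda^2,R\lambda^{3/2})$ to $AV\le C$. Hence
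$$
\eta^2\le kR\lambda^2\le C(R^{-1}+\lambda^{1/2}).
$$
Thus $\eta$ and $r^{-2}$ are both $o(h)$. In particular $AV\le v+o(h)$ and $U=v+o(h)$.

*Step 3: the coordinates on the floor.* Let $T_1=\{j\in T:t_j\le\bar t\}$ and $\theta=\phi/(aR_*)$. Since $w_j\ge\epsilon/a$, we have $(\epsilon/a)\sum_jt_j\le C$. This gives $R\le CR_*$ and
$$
\frac\epsilon a\Big(\sum_{T_1}t_j^2\Big)^{1/2}\le(C\zeta\epsilon/a)^{1/2}=O(R_*^{-1/2})=o(h).
$$
By the triangle inequality, the coordinates outside $T_1$ contribute at least $2\epsilon r/a-o(h)=v\theta^2-o(h)$ to $AV$. With $\bar\theta=\theta/\sqrt{1+h/5}$, we conclude that
$$
\sum_{T_1}(w_j^2+2w_jt_j)<v(1+h/5)(1-\bar\theta^2). \tag{9}
$$
In particular $\bar\theta<1$.

*Step 4: curvature.* Apply (3) with $K_0=1-h/10$. Outside $T_1$, $d_j=0$. For $j\in T_1$, put $W_j=W(t_j)$ and $x_j=t_j/W_j$. Then $w_j=\theta W_j\ge\bar\theta W_j$, and
$$
d_j=\frac{(1-h)\theta}{K_0F(x_j)}\le\Big(1-\frac h2\Big)\frac{\bar\theta}{F(x_j)}<1 .
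$$
By the definition of $F$, we have $F(x_j)-\bar\theta\ge(1-\bar\theta^2)x_j^2/(\bar\theta+2x_j)$. Hence
$$
\frac{d_jt_j^2}{1-d_j}\le\Big(1-\frac h2\Big)\frac{\bar\theta t_j^2}{F(x_j)-\bar\theta}\le\Big(1-\frac h2\Big)\frac{w_j^2+2w_jt_j}{1-\bar\theta^2}.
$$
By (9), the sum over $j$ is at most $(1-h/2)(1+h/5)v\le U$. Therefore $K\le1-h/10<1-C\eta$. ∎

### Proof of Theorem 2(b)

Take the quantities of Lemma 6, and recall that $\epsilon=\epsilon_*=\phi v/(2R_*^2)$. Put $s=\theta R_*$ and $s'=\theta'R_*$. We construct one local minimizer inside the sphere of radius $s$ and another outside the sphere of radius $s'$. This suffices, because $s'-s\ge h^2R_*\ge\lambda^{-1/3}$. By (6), both $1/s$ and $(\lambda s)^2$ are $o(\nu)$.

*Step 1: the direction of $\beta^*$.* Let $N=\lfloor v(\theta^{-2}-\kappa)/B\rfloor$ and $\alpha=m/R_*$. By (iii) and (6),
$$
c\lambda^{-1/4}\le N\le\frac C{h^2R_*\lambda^{3/2}}\le\frac C{h^2\lambda},\qquad N\alpha^2\le\frac C{h^4R_*}\to0. \tag{10}
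$$
In particular $k=N+1\le p$. Let $S=\{1,\dots,k\}$, and let $e=(e_1,\alpha,\dots,\alpha)\in\mathbb R^S$ be the unit vector with $e_1>0$.

*Step 2: two functions of the radius.* Put $\iota=t/s$ and $\iota'=t'/s'$. For a number $\rho$ to be chosen, define
$$
\Psi_\iota(u)=\frac{\phi v}{2u}+\rho u+P(e_1u)+N\Big\{\frac{\tilde\phi u}2(\alpha-\iota)^2+P(\iota u)\Big\},
$$
and define $\Psi_{\iota'}$ in the same way. By (i), $q(t)=\tilde\phi(\alpha-\iota)$ if $t>0$, and likewise for $t'$. With $N'=(1-2\nu)N/v$, this gives
$$
\Psi_\iota'(s)=\rho+e_1q(e_1s)-\epsilon(\theta^{-2}-N'B),\qquad\Psi_{\iota'}'(s')=\rho+e_1q(e_1s')-\epsilon(\theta'^{-2}-N'B').
$$
Choose $\rho$ so that $\Psi_\iota'(s)=\epsilon h^2/(2\theta^2)$. Since $N'B\le\theta^{-2}-\kappa$ and $q(e_1s)\le q(\zeta)\le\kappa\epsilon$, we get
$$
ch^2/s^2\le\rho\le C/s^2. \tag{11}
$$
By (10), $N'B=(\theta^{-2}-\kappa)(1-o(h))$. So (ii) gives $N'(B-B')\ge\theta^{-2}(2h-o(h^2))$. Also $\theta^{-2}-\theta'^{-2}\le\theta^{-2}(2h-2h^2)$ and $q(e_1s')\le q(e_1s)$. Therefore $\Psi'_{\iota'}(s')\le-\epsilon h^2/\theta^2$.

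Each of the two functions is $\phi v/(2u)$ plus a concave function. With $u_-=(1-h^3)s$ and $u_+=(1+h^3)s'$, it follows that
$$
\Psi_\iota(u_-)\le\Psi_\iota(s)-ch^5/s,\qquad\Psi_{\iota'}(u_+)\le\Psi_{\iota'}(s')-ch^5/s. \tag{12}
$$

*Step 3: the model and its empirical loss.* Define $r^*$ by $\psi'(r^*)=\phi-\rho$, and let $\beta^*=r^*e$. By (2) and (11), $r^*\asymp\rho^{-1/2}$ and $cs\le r^*\le Cs/h$. Let $\mathcal L_n$ be the empirical loss on $\mathbb R^S$. Since $\mathrm E(YX)=\psi'(r^*)e$, its mean is
$$
\mathcal L(\beta)=\{\psi(r)-\phi r\}+\rho r+(\phi-\rho)(r-e^T\beta). \tag{13}
$$
All three terms are nonnegative, and $\min\mathcal L=\mathcal L(\beta^*)\asymp1/r^*$.

Let $\bar R=C_2r^*$, with $C_2$ a constant so large that $\bar R\ge2s'$ and $\rho\bar R\ge2\mathcal L(\beta^*)$. By (10),
$$
\bar\eta:=\sqrt{k\bar RL/n}\le Ch^{-3/2}\lambda^{1/4}=o(\nu).
$$
Put $\tilde{\mathcal L}_n=\mathcal L_n-\mathcal L_n(\beta^*)+\mathcal L(\beta^*)$. Taylor's formula at $\beta^*$ and (4) give, for $\|\beta\|\le\bar R$,
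$$
|\tilde{\mathcal L}_n(\beta)-\mathcal L(\beta)|\le C\bar\eta\,\mathcal L(\beta)+|\nabla\mathcal L_n(\beta^*)^T(\beta-\beta^*)| .
$$
The vector $\nabla\mathcal L_n(\beta^*)$ has mean zero and covariance $H(\beta^*)/n$. By Markov's inequality, $\|H(\beta^*)^{-1/2}\nabla\mathcal L_n(\beta^*)\|^2\le kL/n$ with probability at least $1-1/L$. The component $\beta_\perp$ of $\beta$ orthogonal to $e$ satisfies $\|\beta_\perp\|^2\le2\bar R(r-e^T\beta)$. Hence
$$
(\beta-\beta^*)^TH(\beta^*)(\beta-\beta^*)\le C(1+\|\beta_\perp\|^2)/r^*\le C\mathcal L(\beta)\le Cr^*\mathcal L(\beta)^2 .
$$
By the Cauchy–Schwarz inequality, with probability tending to one,
$$
|\tilde{\mathcal L}_n(\beta)-\mathcal L(\beta)|\le\nu\mathcal L(\beta)\qquad\text{for all }\|\beta\|\le\bar R. \tag{14}
$$
In particular, the convex function $\mathcal L_n$ exceeds $\mathcal L_n(\beta^*)$ on the sphere of radius $\bar R$, so it is coercive. Thus $\tilde M=\tilde{\mathcal L}_n+\sum_jP(|\beta_j|)$ is coercive on $\mathbb R^S$, where it differs from $M_Y$ by a constant.

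*Step 4: lower bounds on the spheres.* If $\|\beta\|=s$, then $s-e^T\beta=\|\beta-se\|^2/(2s)$. By (2), (11), (13) and (14),
$$
\tilde M(\beta)\ge\frac{\phi v}{2s}+\rho s-\frac{C\nu}s+\sum_{j\in S}\Big\{\frac{\tilde\phi}{2s}(\beta_j-se_j)^2+P(|\beta_j|)\Big\}.
$$
Since $P$ is $\lambda$-Lipschitz, the term with $j=1$ is at least $P(e_1s)-Cs\lambda^2$. Each other term equals $(\tilde\phi/R_*)Q_{\theta,m}(\beta_j)$ plus a constant.

Let $\mathcal V=\mathbb R^S$ under the first alternative of (i), and let $\mathcal V$ be the first coordinate axis under the second. In both cases,
$$
\tilde M\ge\Psi_\iota(s)-C\nu/s\quad\text{on }\{\beta\in\mathcal V:\|\beta\|=s\}.
$$
The same argument gives $\tilde M\ge\Psi_{\iota'}(s')-C\nu/s$ on the whole sphere of radius $s'$ in $\mathbb R^S$.

*Step 5: better points on either side.* Let $\beta_-=u_-(e_1,\iota,\dots,\iota)\in\mathcal V$. Since $0\le\iota\le\alpha$,
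$$
\|\beta_--u_-e\|^2=Nu_-^2(\alpha-\iota)^2\le Nu_-^2B/R_*^2\le C .
$$
So $\|\beta_-\|=u_-+O(1)<s$, and
$$
\|\beta_-\|-e^T\beta_-\le\|\beta_--u_-e\|^2/(2u_--C).
$$
By (13) and (14), $\tilde M(\beta_-)\le\Psi_\iota(u_-)+C\nu/s$. Likewise, since $B'\le B$, the point $\beta_+=u_+(e_1,\iota',\dots,\iota')$ has norm greater than $s'$ and satisfies $\tilde M(\beta_+)\le\Psi_{\iota'}(u_+)+C\nu/s$.

Now use (12) and $\nu=o(h^5)$. The minimum of $\tilde M$ over $\{\beta\in\mathcal V:\|\beta\|\le s\}$ is attained away from the sphere. So is its minimum over $\{\beta\in\mathbb R^S:\|\beta\|\ge s'\}$. These points are local minimizers in $\mathcal V$ and in $\mathbb R^S$, respectively.

*Step 6: the remaining coordinates.* Suppose $\mathcal V$ is the first axis. At a point $(x,0,\dots,0)$ and for $2\le j\le k$,
$$
z_j=\frac1n\sum_iX_{ij}\{Y_i-g'(xX_{i1})\}.
$$
This is an average of sub-Gaussian variables with mean $(\phi-\rho)\alpha$, which lies in $[0,(1-c)\lambda]$ by (i). With probability tending to one, all these functions of $x$ are $C$-Lipschitz. A union bound over $j$ and a grid of mesh $1/n$ in $[-s,s]$ shows that their deviations are uniformly $O_P(\sqrt{L/n})=o_P(\lambda)$. Hence $|z_j|<\lambda$, and the first point is a local minimizer in $\mathbb R^S$ in this case too.

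Both points can be chosen as functions of $(\mathcal X_S,Y)$, which is independent of the other columns. By Lemma 4 they are local minimizers in $\mathbb R^p$. ∎

### Proof of Theorem 3

Lemma 1 applies on each $\mathbb R^T$ to the whitened covariates $\Sigma_{TT}^{-1/2}X_T$. Take $C_1^2\ge\Gamma$ as well. The proof of Lemma 2 then goes through with $r^2=\beta^T\Sigma\beta$. In its Step 2, use the inner product defined by $\Sigma_{TT}$ and the vector $\Sigma_{TT}^{-1}z_T/a$ in place of $z_T/a$. Keeping the notation $w_j=q(t_j)/a$, the resulting quantities satisfy
$$
AV=\frac{z_T^T\Sigma_{TT}^{-1}z_T}{a^2}+\frac{2z^T\beta}a\ge\sum_j\Big(\frac{w_j^2}\Gamma+2w_jt_j\Big),\qquad
aH^{-1}=\Sigma_{TT}^{-1}+\frac{\beta\beta^T}U\preceq\Gamma I+\frac{\beta\beta^T}U .
$$
So (3) holds with the conditions $\Gamma d_j<1$ and $\sum_jd_jt_j^2/(1-\Gamma d_j)\le U$.

Write $\epsilon=\lambda^{3/2}/\zeta$ for the floor and $\bar t=C_\Gamma\lambda^{1/4}\zeta^{1/2}$ for the scale of the penalty. The penalty satisfies (8), by the same geometric mean, and $|q'|\le C\lambda^{1/2}$. As in Step 2 of the proof of Theorem 2(a), we may assume that $\eta=o(h)$, $AV\le v+o(h)$ and $U=v+o(h)$.

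The floor gives $R\le C\epsilon^{-1/2}$. So $w_j\le C\lambda^{1/4}\zeta^{1/2}$, with $C$ independent of $C_\Gamma$. Choose $C_\Gamma\ge1$ so that $\bar t\ge4\Gamma\max_jw_j$. With $K_0=1-h/10$,
$$
d_j\le\frac{(2-h/2)w_j}{t_j+\bar t},\qquad\Gamma d_j\le\frac{\bar t}{2(t_j+\bar t)} .
$$
Therefore
$$
\sum_j\frac{d_jt_j^2}{1-\Gamma d_j}\le(2-h/2)\sum_jw_jt_j\le(1-h/4)AV\le U .
$$
Lemmas 2 and 3 give uniform stability. Finally, $q(\zeta)\le(C_\Gamma^2+o(1))\epsilon$, because $h\log(1/\lambda)\to0$. ∎

### Proof of Proposition 1

In each of the three cases, the hypothesis of Lemma 3 was verified on $\Omega$ for every $y$. ∎

### Proof of Corollary 1

Let $S$ be the true support. By (4), the eigenvalues of the Hessian of the loss on $\mathbb R^S$ are bounded above and away from zero on bounded sets. The score at $\beta^*$ is $O_P(n^{-1/2})$, so $\|\tilde\beta-\beta^*\|=O_P(n^{-1/2})$.

Suppose $\zeta\gg\sqrt n\lambda^{3/2}$. Then $\zeta\gg\sqrt\lambda$, and Theorem 2(a) provides a uniformly stable penalty with $q(\zeta/2)=o(n^{-1/2})$. Near $\tilde\beta$, the penalty on $\mathbb R^S$ has Lipschitz constant $o(n^{-1/2})$. The restricted objective therefore has a local minimizer within $o_P(n^{-1/2})$ of $\tilde\beta$, and its support is $S$. By Lemma 4 it is the unique stationary point in $\mathbb R^p$.

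Conversely, suppose a uniformly stable penalty has the oracle property, and let $j$ index the smallest signal. Stationarity gives $q(|\hat\beta_j|)\le C\|\hat\beta-\tilde\beta\|=o_P(n^{-1/2})$. Also $|\hat\beta_j|\le\zeta+\lambda$ with probability tending to one. So $q(\zeta+\lambda)=o(n^{-1/2})$.

If $\zeta=O(\sqrt n\lambda^{3/2})$ along a subsequence, put $\zeta'=C\min(1,\sqrt n\lambda^{3/2})$, with $C$ so large that $\zeta'\ge\zeta+\lambda$. Then $\zeta'$ satisfies (C4). Theorem 2(b) forces $q(\zeta')\ge c\lambda^{3/2}/\zeta'\ge cn^{-1/2}$, a contradiction. ∎

### Proof of Corollary 2

Put $\mu=\lambda_0/\lambda=\gamma\lambda^{-1/4}$. Condition (C3) holds because $\mu\le1/\lambda$. Define $R_0$ by $2\lambda\mu^{-1/2}R_0^{3/2}=\phi v$. Then $R_0\asymp\lambda^{-3/4}$, and
$$
d_*:=\frac{R_0\lambda\mu}{2\phi}=(\gamma/\gamma_*)^{4/3}.
$$

If $d_*>1$, take $t=((1-\delta)R_0,0)$ with $\delta$ small. By (2), $A(t)\to(1-\delta)^{3/2}$, while
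$$
K(t)\ge\frac{\lambda\mu}{2a}\to(1-\delta)d_*>1 .
$$
So Theorem 1(b) applies.

If $d_*<1$, choose $\delta<1/2$ with $(1+\delta)d_*<1-\delta$. Consider any sequence of points with $A(t)\le1+\delta$. Along a subsequence with bounded $r$, we have $K\to0$. Along a subsequence with $r\to\infty$, the inequality $\sum_jt_jq(t_j)\ge rq(r)$ and (2) give $1/a\le(1+\delta)R_0/\phi$ eventually. With $K_0=1-\delta$,
$$
d_j=\frac{\mu w_j}{2K_0(1+\mu t_j)}<\frac1{1+\mu t_j},\qquad\sum_j\frac{d_jt_j^2}{1-d_j}\le\sum_j\frac{w_jt_j}{2K_0}\le\frac{(1+\delta)V}{4(1-\delta)}<U .
$$
By (3), $K\le1-\delta$. Hence $\limsup\Lambda\le1/(1+\delta)$, and Theorem 1(a) applies.

For signals bounded away from zero, $q(\zeta/2)=O(\lambda^{9/8})$. This is $o(n^{-1/2})$ when $\lambda=o(n^{-4/9})$, and the oracle property follows as in Corollary 1. ∎
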